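# Recognizing without Generating in Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent may learn to *generate* the state that an action brings about, or only to *recognize* it among arbitrary wrong states, and it may do either weakly or strongly. Michael [2011] defined these four notions and asked whether generation is strictly harder than recognition. Assuming injective one-way functions, we determine all implications among them.

For fast sensors, generation is strictly harder *if and only if* DNF formulas are not PAC learnable. In that case recognition also resists boosting: some class is weakly recognizable under every distribution, yet no efficient learner guarantees a success rate of 51%. For slow sensors of a prescribed polynomial delay, both separations hold without the assumption on DNF formulas. Unconditionally, the two weak notions together imply strong generation.

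## 1 Introduction

An agent that can predict the outcome of an action can also check a proposed outcome. In the framework of causal learnability [Michael, 2011], the negative theorems concern the weakest task, weak recognition, and the positive theorems concern the strongest, strong generation. Those results leave open whether all the tasks coincide, and that work closes by asking whether generation is the harder one.

We investigate when a guarantee for one task can be improved to a guarantee for another, and establish the following.

**(R1)** A class that is both weakly generatable and weakly recognizable is strongly generatable.

**(R2)** Some class is strongly recognizable from $O(1/\varepsilon)$ passive observations, but is not weakly generatable, even by an agent that may fix every fluent.

**(R3)** Some class is weakly recognizable from passive observations, but no efficient agent guarantees a constant advantage over guessing, even if it may fix every fluent.

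Result (R1) is unconditional and adapts known boosting arguments. Results (R2) and (R3) assume injective one-way functions. For fast sensors they also assume that DNF formulas are hard to learn, and they are false otherwise. Result (R3) contrasts with ordinary PAC learning, where weak and strong learnability coincide [Schapire, 1990].

## 2 Four Notions of Causal Learnability

We use the framework of Michael [2011]. A ***state*** assigns truth-values to a list $\mathcal F$ of fluents. A ***domain*** $c$ is a set of laws "$S$ `causes` $L$". Whenever the literals in $S$ hold, the literal $L$ holds one step later. Fluents that no law affects keep their values.

A sensor of ***delay*** $t$ returns a pair $\langle x,f(x)\rangle$, where $f(x)$ is the state reached from $x$ after $t$ steps. It is ***fast*** if $t=1$. A ***passive*** call draws $x$ from an arbitrary distribution $D$, which is also used for testing. An ***active*** learner may additionally fix any fluents of $x$. Each choice of fixed values has its own arbitrary distribution over the states that agree with it.

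Hypotheses are Boolean circuits. A ***generator*** $g$ has success rate $\Pr_{x\sim D}[g(x)=f(x)]$. A ***recognizer*** $h$ is shown $x$ and, with equal probability, either $f(x)$ or an arbitrary other state. Its worst-case success rate is $(1+\mathrm{adv}(h))/2$, where

$$\mathrm{adv}(h)=\Pr_{x\sim D}[h(x,f(x))=1]-\Pr_{x\sim D}[\exists x'\ne f(x):h(x,x')=1].$$

This adversarial reading of "arbitrary" agrees with Theorems 1 and 2 of Michael [2011]. All but one fluent persist in the domains used there, so a uniformly random wrong state would be trivial to reject.

A learner receives $\mathcal F$ and a bound on the size of $c$, runs in time polynomial in these, and must meet its guarantee with probability $2/3$ for every target and sensor. ***Weak generation*** (WG) requires an inverse-polynomial success rate, and ***weak recognition*** (WR) an inverse-polynomial advantage. ***Strong generation*** (SG) and ***strong recognition*** (SR) require the respective quantity to reach $1-\varepsilon$, in time also polynomial in $1/\varepsilon$. Since a recognizer may compare its input with a generator's output,

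$$\mathrm{SG}\Rightarrow\mathrm{SR}\Rightarrow\mathrm{WR},\qquad \mathrm{SG}\Rightarrow\mathrm{WG}.\tag{1}$$

### Assumptions and Tools

**(A1)** There is a polynomial-time function $E$, injective on each $\{0,1\}^\lambda$, that polynomial-size circuits invert on a uniform input with only negligible probability.

**(A2)** DNF formulas are not PAC learnable in polynomial time from random examples under arbitrary distributions, with circuits as hypotheses.

Assumption (A2) is the weakest form of the "DNF Learning Hardness" assumption of Michael [2011]. From (A1) we obtain the following tools, all secure against polynomial-size circuits.

- Pseudorandom functions $\mathrm{prf}_s:\{0,1\}^\lambda\to\{0,1\}$ with keys $s\in\{0,1\}^\lambda$ [Goldreich *et al.*, 1986; Håstad *et al.*, 1999].
- Stateless signatures, for which an adversary with a signing oracle cannot sign a new message [Rompel, 1990; Goldreich, 2004].
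- The commitment $\mathrm{Com}(b;r)=(E(r'),r'',\langle r',r''\rangle\oplus b)$, where $r=(r',r'')$. It is injective in $(b,r)$, and for uniform $r$ the commitments to 0 and 1 are indistinguishable [Goldreich and Levin, 1989].

## 3 When the Notions Coincide

We begin with the only implication missing from (1). Its proof combines the list construction of Brukhim *et al.* [2023] with the reweighting of wrong labels of Freund and Schapire [1997].

**Theorem 1 (Two Weak Learners Make a Strong One)** *At any sensor delay, a class that is weakly generatable and weakly recognizable is strongly generatable. If both weak learners are passive, so is the strong one.*

**Proof:** Let $\gamma$ be an inverse-polynomial lower bound on both guarantees. Draw $M$ passive observations. We may run either learner on any distribution over this sample, forwarding its active calls to the sensor. Each outcome required below can be checked on the sample, so we repeat unsuccessful runs.

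Run the weak generator on the uniform distribution over the observations that no earlier generator predicts. Each round covers a $\gamma$ fraction of them. After $J=O(\gamma^{-1}\log M)$ rounds, the list $\Lambda(x)=\{g_1(x),\dots,g_J(x)\}$ contains $f(x)$ for every sampled $x$.

Give weight 1 to every pair $(x,x')$ with $x$ sampled and $x'\in\Lambda(x)\setminus\{f(x)\}$. Run the weak recognizer on the weighted marginal of $x$. If $\mathrm{adv}(h)\ge\gamma$, then $d=h(x,f(x))-h(x,x')$ has weighted mean at least $\gamma$. Multiply each weight by $e^{-\gamma d/2}$ and repeat. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, each round multiplies the total weight by at most $1-\gamma^2/4$.

After $O(\gamma^{-2}\log(MJ))$ rounds every weight is below 1. For every sampled $x$, the state $f(x)$ is then the unique member of $\Lambda(x)$ accepted by the most recognizers. The generator that returns this member is consistent with the sample and has description length $\mathrm{poly}\cdot\log M$. By Occam's razor [Blumer *et al.*, 1987], a polynomial $M$ gives error at most $\varepsilon$. □

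The next statement uses the reduction behind Theorem 6 of Michael [2011].

**Theorem 2 (Collapse if DNF Formulas are Learnable)** *If (A2) fails, then with fast sensors every class is passively strongly generatable.*

**Proof:** A fluent $F$ changes exactly when $x$ satisfies $S\cup\{\overline L\}$ for some law "$S$ `causes` $L$" with $L\in\{F,\overline F\}$. This condition is a DNF formula. Learn it to error $\varepsilon/|\mathcal F|$ for each fluent, with suitably amplified confidence. □

## 4 Hiding Computations in Causal Laws

A separation for fast sensors faces two obstacles. One step of a domain evaluates only DNF formulas. Moreover, recognition must succeed under *every* distribution, including those on malformed states.

We let the initial state carry an entire computation, encoded by examples of a secret DNF formula. The laws check this computation locally, and reveal the whole domain whenever a check fails.

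A ***scheme*** consists of key sets $K_\lambda$ and polynomial-time constructible circuits $G_\lambda(\kappa,w)=(p,y)$ of fan-in two. It comes with an efficient key sampler whose output lies in $K_\lambda$ except with negligible probability. We call $p$ the ***puzzle***, $y$ the ***answer***, and $(p,y)$ an ***instance under*** $\kappa$.

### 4.1 The Domains of a Scheme

The class $\mathcal C_G$ has a domain for every $\lambda$, every $\kappa\in K_\lambda$, every signature verification key $vk$, and every DNF formula $\varphi$ with $\lambda$ variables and at most $\lambda$ terms. Let $\chi$ be the string $01$ followed by a fixed-length encoding of $(\kappa,vk,\varphi)$. The list of fluents depends only on $\lambda$, and their names identify their roles.

The ***input*** fluents never change. They comprise:

- a register $P$ for a puzzle;
- two ***slots*** $(v,0)$ and $(v,1)$, of $\lambda$ fluents each, for every wire $v$ of $G_\lambda$, including its input wires;
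- a ***certificate***, holding a verification key, a signature, and a value for every gate of the circuit that verifies this signature on the message.

Here the ***message*** is the content of $P$ and the slots. A slot is ***lit*** if its content satisfies $\varphi$.

The ***output*** fluents are a flag, an answer register $Y$, a register $A$, and a register $B_v$ for every wire $v$. The registers $A$ and $B_v$ have length $|\chi|$.

We say that a DNF formula causes a fluent when each of its terms does. The laws are as follows.

1. Every output is caused if some output is true, or the certificate's key differs from $vk$, or one of its gate values is inconsistent with that gate's inputs, or its last gate rejects.
2. $Y[j]$ is caused if $(v,1)$ is lit, where $v$ carries bit $j$ of the answer.
3. $B_v[j]$ is caused if $\chi[j]=1$, or if either slot of $v$ is lit.
4. $A[j]$ is caused if $\chi[j]=1$ and there is an ***error***. An error is a wire with both slots lit, a choice of lit slots on the wires of a gate that violates the gate, or a lit slot on a key wire or puzzle wire that disagrees with $\kappa$ or $P$.

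Each error involves at most three copies of $\varphi$, so the domain has size polynomial in $\lambda$. All heads are positive, so every state has a unique successor. The first group of laws is the signature guard of Angluin and Kharitonov [1995].

There are three kinds of states.

- A state is ***blocked*** if the first group fires. Its successor has all outputs true. Anyone who knows $vk$ can test for this.
- An unblocked state $x$ is ***proper*** if every wire has a lit slot and there is no error. The lit slots then spell an evaluation $G_\lambda(\kappa,w)=(P,y)$. The successor, denoted $x\langle y\rangle$, has the flag false, $Y=y$, $A$ all false, and every $B_v$ all true.
- Every other state is ***revealing***. Its successor shows $\chi$ in $A$ or in some $B_v$.

Since $\chi$ starts with $01$, the kind of a state can be read from its successor.

### 4.2 Transferring Positive Results

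For a distribution on instances, define the advantage of a test $h(p,y)$ as in Section 2, with wrong answers in place of wrong states.

**Lemma 1 (From Instances to States)** *Suppose an efficient algorithm, given $u$ samples from any distribution on instances under any $\kappa\in K_\lambda$, finds a test of advantage at least $a\ge0$ with probability $0.9$. Then, with fast sensors, an efficient passive learner for $\mathcal C_G$ attains advantage $a-4\eta$ from $O((u+1)/\eta)$ observations, with probability $0.8$.*

**Proof:** Let $q$ and $q'$ be the probabilities of proper and revealing states. With probability $0.9$, the sample contains $u+1$ proper states if $q\ge\eta$, and a revealing state if $q'\ge\eta$. Assume this event.

If a revealing state appears, read $\chi$ and return an exact recognizer. Otherwise $q'<\eta$. If at most $u$ proper states appear, then also $q<\eta$, and treating every state as blocked gives advantage at least $1-4\eta$.

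In the remaining case, read $vk$ from a proper state and obtain $h$ from the first $u$ proper observations. On blocked states, accept only the true successor. On any other $x$, accept exactly the states $x\langle y\rangle$ with $h(P,y)=1$. When the algorithm succeeds, the advantage is at least $(1-q-q')+qa-q'\ge a-2\eta$. □

### 4.3 Transferring Negative Results

Let $Q$ be a distribution on $\{0,1\}^\lambda$ under which $\varphi$ takes both values, and let $Q_b$ be $Q$ conditioned on $\varphi=b$.

To make an ***honest*** state, draw $w$ uniformly and evaluate $G_\lambda(\kappa,w)=(p,y)$. For each wire $v$ with value $b$, fill slot $(v,b)$ from $Q_1$ and slot $(v,1-b)$ from $Q_0$. Set $P=p$, sign the message, complete the certificate, and make all outputs false. A ***blank*** state is made in the same way, except that every slot is filled from $Q_0$. In both cases, $y$ is the state's ***nominal*** answer.

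The ***honest sensor*** draws an honest state, overwrites the fluents that the learner fixes, and returns the result with its successor. This is a legitimate sensor.

For a polynomial-time learner, define the ***honest experiment*** and the ***blank experiment*** as follows. Sample $\kappa$ and the signature keys. At each call, make a state of the respective type and overwrite the fixed fluents, obtaining $x$. Then:

- if $x$ is blocked, report the successor with all outputs true;
- otherwise, if its message belongs to a state made so far, report $x\langle y\rangle$, where $y$ is the nominal answer of the earliest such state;
- otherwise, halt.

Once the learner returns a hypothesis, make two further test states $x_1,x_2$ of the same type. Finally, compute a ***score*** $Z\in[-1,1]$ by a specified polynomial-time procedure from the data generated in the experiment. Set $Z=0$ if the experiment halts or the learner exceeds its time bound.

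Two facts will be used repeatedly.

*(i)* The honest experiment halts only when the learner forges a signature, and until then all its replies are correct. It is therefore within negligible statistical distance of a run with the honest sensor for a target in $\mathcal C_G$.

*(ii)* In the blank experiment, the learner's view and the test states can be produced from the training instances and the test puzzles alone, using independent signature keys and draws from $Q_0$.

In security reductions, the draws from $Q_0$ and $Q_1$ may be fixed as advice. All negligible bounds are thus uniform in $\varphi$ and $Q$.

The next lemma treats examples as ciphertexts, an idea going back to Blum *et al.* [1993]. Its derivation from worst-case hardness follows the hybrid argument of Vadhan [2017].

**Lemma 2 (Slots Hide their Content)** *Assume (A2). There is no polynomial-time learner, score, and inverse polynomial $\gamma(\lambda)$ such that*

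$$\mathbb E_{\rm honest}Z-\mathbb E_{\rm blank}Z\ge\gamma$$

*for all large $\lambda$ and all $\varphi,Q$ as above.*

**Proof:** Suppose otherwise. We weakly learn $\varphi$ under any $Q$, padding the formula so that $\lambda$ is large. The experiments use $\varphi$ only through draws from $Q_0$ and $Q_1$.

Let $T$ be a polynomial bound on the number of slots that the honest experiment fills from $Q_1$. Given a point $z$, choose $j\in\{1,\dots,T\}$ uniformly. Run the experiment, filling the first $j-1$ of these slots from $Q_1$, the $j$-th with $z$, and the rest from $Q_0$. Output $+1$ with probability $(1+Z)/2$, and $-1$ otherwise.

Let $\mu_b$ be the mean output for $z\sim Q_b$. Telescoping over $j$ gives $\mu_1-\mu_0\ge\theta:=\gamma/T$. With $\pi=\Pr_Q[\varphi=1]$, the correlation of the output with the $\pm1$ label is

$$\pi\mu_1-(1-\pi)\mu_0\ \ge\ \theta/2-2|\pi-1/2|.$$

If $|\pi-1/2|\ge\theta/8$, a constant hypothesis has correlation at least $\theta/4$. Otherwise, $Q_0$ and $Q_1$ can be sampled efficiently from labelled examples, and our predictor has correlation at least $\theta/4$. Fixing its coins and draws at random gives, with probability at least $\theta/8$, a circuit of correlation at least $\theta/8$.

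Produce polynomially many such circuits, add the two constants, and select the best on a fresh sample. This learns DNF formulas weakly under every distribution. Boosting [Schapire, 1990] then contradicts (A2). □

## 5 Separations when Sensors are Fast

### Recognition Does Not Yield Generation

**Theorem 3 (Recognition without Generation)** *Assume (A1) and (A2). With fast sensors, some class is strongly recognizable from $O(1/\varepsilon)$ passive observations, but is not weakly generatable, even actively.*

**Proof:** Take the scheme $G(w)=(E(w),w)$ with an empty key. By injectivity, the test "$E(y)=p$" has advantage 1. Apply Lemma 1 with $u=0$.

Suppose a weak generator exists. Let $Z=1$ if its hypothesis maps $x_1$ to $x_1\langle y_1\rangle$, where $y_1$ is the nominal answer, and let $Z=0$ otherwise. By *(i)*, the honest mean is at least inverse polynomial. By *(ii)*, success in the blank experiment inverts $E$ on a fresh uniform input, so the blank mean is negligible. This contradicts Lemma 2. □

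In view of Theorem 2, this class is as hard to generate as a class with fast sensors can be: under (A1), a weak generator for it would give a strong generator for every class.

### Weak Recognition Cannot be Boosted

Boosting concentrates on the observations where earlier hypotheses fail. A recognizer, however, may fail by accepting a wrong state that the learner cannot find. To exploit this, we mix puzzles that have one valid solution with indistinguishable puzzles that have two.

The difficulty is to retain weak learnability when *all* puzzles have two solutions. We arrange that any sufficiently spread-out distribution avoiding the first type discloses a secret key.

Let $\rho$ be the power of two with $1/(2\lambda^2)<\rho\le1/\lambda^2$, and let $m=6\lambda^3$. A ***tag*** is a string $i\in\{0,1\}^\lambda$. Choose a Boolean function $H(i,\sigma)$, on tags $i$ and non-empty strings $\sigma$ of length at most $\lambda$, whose values are $m^2$-wise independent and equal 1 with probability $\rho$. For instance, evaluate a random polynomial of degree below $m^2$ over the field of size $2^{2\lambda+1}$, and test whether $\log_2(1/\rho)$ specified bits vanish.

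Call $H$ ***good*** if it does not vanish on the product of any $m$ distinct tags and $m$ distinct strings. Say that $s\in\{0,1\}^\lambda$ ***marks*** $i$ if $H(i,\sigma)=1$ for some non-empty prefix $\sigma$ of $s$.

**Lemma 3 (Unmarked Tags Disclose the Key)**
*(a) $H$ is good except with negligible probability.*
*(b) For fixed $s$ and $i$, the probability that $s$ marks $i$ is at most $1/\lambda$.*
*(c) Given a good $H$ and $m$ distinct tags, one can list in polynomial time all keys that mark none of them. There are fewer than $m$ such keys.*

**Proof:** Since $\rho m\ge3\lambda$, the probability that $H$ is not good is at most

$$2^{\lambda m}\,2^{(\lambda+1)m}\,(1-\rho)^{m^2}\le(2/e)^{3\lambda m}.$$

Part *(b)* is a union bound over the $\lambda$ prefixes. For *(c)*, grow strings one bit at a time, as in sequential decoding. Discard $\sigma$ as soon as $H(i,\sigma)=1$ for a given tag $i$. By goodness, fewer than $m$ non-empty strings ever survive. The survivors of length $\lambda$ are the required keys. □

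**Theorem 4 (Weak without Strong Recognition)** *Assume (A1) and (A2). With fast sensors, there is a class, with $|\mathcal F|$ polynomially related to a parameter $\lambda$, such that:*

*(a) a passive polynomial-time learner attains advantage $\Omega(\lambda^{-6})$ under every distribution;*

*(b) no polynomial-time learner, even an active one, guarantees advantage $3/\sqrt\lambda$ for all large $\lambda$.*

**Proof:** The keys are the pairs $(H,s)$ with $H$ good. The sampler chooses $H$ as above and $s$ independently and uniformly. On $w=(i,r_0,r_1)$, the scheme computes $\beta=\mathrm{prf}_s(i)$ and

$$e_\beta=\mathrm{Com}(1;r_\beta),\qquad 
e_{1-\beta}=\begin{cases}\mathrm{Com}(0;r_{1-\beta})&\text{if $s$ marks $i$,}\\ \mathrm{Com}(1;r_{1-\beta})&\text{otherwise.}\end{cases}$$

The puzzle is $(H,i,e_0,e_1)$ and the answer is $(\beta,r_\beta)$. Selecting one of two witnesses by a pseudorandom bit is a device of Katz and Wang [2003].

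*Part (a).* For a partial map $\psi$ from tags to bits, let $h_\psi$ accept $(b,r)$ exactly when $\mathrm{Com}(1;r)=e_b$ and $\psi(i)$ is either undefined or equal to $b$. By the injectivity of $\mathrm{Com}$, an instance contributes to the advantage:

- $1$, if $\psi(i)=\beta$, or if $\psi(i)$ is undefined and $i$ is marked;
- $0$, if $\psi(i)$ is undefined and $i$ is unmarked;
- at least $-1$, otherwise.

Let $\alpha=1/(100m^2)$. Draw $m$ instances and read $H$ from one of them. If their tags are distinct, compute the list of Lemma 3, and otherwise take the empty list. Then draw a second sample of $5/\alpha$ instances. If $\mathrm{prf}_{s'}$ predicts all its bits $\beta$ for some listed $s'$, take $\psi=\mathrm{prf}_{s'}$. Otherwise, let $\psi$ be the table of pairs $(i,\beta)$ in the second sample. Return $h_\psi$.

The probability that some listed key of error above $1/4$ passes is at most $m(3/4)^{5/\alpha}<0.01$. Barring this event, the first branch gives advantage at least $1/2$. The table is never wrong, so the advantage of the second branch equals the mass of the tags that are marked or tabulated. There are three cases.

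1. The marked tags have mass at least $\alpha$. Then either branch gives advantage at least $\alpha$.
2. Some tag has mass at least $\alpha$. It occurs in the second sample with probability at least $1-e^{-5}$, and then either branch gives advantage at least $\alpha$.
3. Neither holds. The first $m$ tags are then unmarked and distinct with probability at least $1-m\alpha-m^2\alpha/2\ge0.98$. In that event $s$ is listed, so the first branch is taken.

In every case the advantage is at least $\alpha$ with probability above $0.9$. Apply Lemma 1 with $\eta=\alpha/8$.

*Part (b).* Suppose such a learner exists, and let $h$ be its hypothesis. Associate with each answer $y=(\beta,r_\beta)$ the wrong answer $\tilde y=(1-\beta,r_{1-\beta})$. Define

$$\Delta_j=h(x_j,x_j\langle y_j\rangle)-h(x_j,x_j\langle\tilde y_j\rangle),\qquad Z=\Delta_1\Delta_2.\tag{2}$$

With the honest sensor, condition on all keys and on $h$. Then $\Delta_1$ and $\Delta_2$ are independent, with a common mean of at least $\mathrm{adv}(h)$. The conditional mean of $Z$ is the square of this common mean. It is never negative, and it is at least $9/\lambda$ with probability $2/3$. By *(i)*,

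$$\mathbb E_{\rm honest}Z\ge6/\lambda-\mathrm{negl}(\lambda).$$

We bound the blank mean by making three changes to the blank experiment.

First, replace each commitment to 0 in a training instance by a commitment to 1. By *(ii)*, the randomness of these commitments is used nowhere else, so the mean changes negligibly.

Second, do the same in the two test instances. This matters only if a test tag is marked, which has probability at most $2/\lambda$. The mean changes by at most $4/\lambda$.

Every puzzle now has the form $(H,i,\mathrm{Com}(1;r_0),\mathrm{Com}(1;r_1))$, and $s$ is used only to evaluate $\mathrm{prf}_s$. Third, replace $\mathrm{prf}_s$ by a random function, which changes the mean negligibly.

Except with negligible probability, the first test tag occurs nowhere else. Its bit $\beta$ is then uniform, and flipping it leaves $h$, $x_1$ and $\Delta_2$ unchanged while exchanging $y_1$ and $\tilde y_1$. This negates $Z$. Hence

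$$\mathbb E_{\rm blank}Z\le4/\lambda+\mathrm{negl}(\lambda).$$

The two means differ by at least $1/\lambda$ for large $\lambda$, contradicting Lemma 2. □

### The Complete Classification

The ***profile*** of a class is the set of notions under which it is learnable. By (1) and Theorem 1, only five profiles are possible:

$$\emptyset,\quad\{\mathrm{WG}\},\quad\{\mathrm{WR}\},\quad\{\mathrm{WR},\mathrm{SR}\},\quad\{\mathrm{WG},\mathrm{WR},\mathrm{SR},\mathrm{SG}\}.$$

**Theorem 5 (One Profile or Five)** *Assume (A1), and consider fast sensors. If (A2) fails, every class has the full profile. If (A2) holds, each of the five profiles is that of some class, for passive and active learners alike.*

**Proof:** The first claim is Theorem 2. For the second, the class of empty domains has the full profile, and Theorem 3 gives $\{\mathrm{WR},\mathrm{SR}\}$. The class of Theorem 4 has WR but not SR, so its profile is $\{\mathrm{WR}\}$.

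For the other two profiles, take the scheme with an empty key, an empty puzzle, and $y=w$. Use score (2), with $\tilde y$ the complement of $y$. Its blank mean is 0, since complementing $y_1$ negates $Z$. A weak recognizer of advantage $a$ would make its honest mean at least $2a^2/3-\mathrm{negl}(\lambda)$. By Lemma 2, WR fails.

If $|w|=\lambda$, a generator succeeds in the blank experiment with probability at most $2^{-\lambda}$. So WG fails as in Theorem 3, and the profile is $\emptyset$.

If $|w|=1$, draw a sample of sufficiently large constant size. A revealing state gives an exact generator. If none appears, return the empirically best of three generators: the one making all outputs true, $x\mapsto x\langle0\rangle$, and $x\mapsto x\langle1\rangle$. One is correct on a third of the sample, so with high probability the success rate is at least $1/4$. The profile is $\{\mathrm{WG}\}$. □

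The unrestricted definitions of Michael [2011] require a single learner for all delays $t\in\mathbb N$. Our classes keep their profiles under that requirement, since the other delays are trivial. Some output is true after one step, so for $t\ge2$ every observation looks blocked, and our learners are exact. To cover $t=0$, first check whether $O(1/\eta)$ observations all show no change, and if so predict no change.

## 6 Separations when Sensors are Slow

Hidden states can evaluate circuits [Michael, 2007]. This allows us to dispense with (A2).

**Theorem 6 (Five Profiles with Slow Sensors)** *Assume (A1). Each of the five profiles is that of some class sensed at a prescribed polynomial delay, for passive and active learners alike. The bounds of Theorems 3 and 4 carry over.*

**Proof:** In Section 4, let $\varphi$ be any circuit with $\lambda$ inputs and at most $\lambda$ gates. The four rules still define a successor map, and the preceding proofs apply to it. The proof of Lemma 2 now ends with a PAC learner for polynomial-size circuits, which pseudorandom functions exclude [Goldreich *et al.*, 1986]. It remains to realize this map by a domain.

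On states whose outputs are false, compute the new outputs by a layered AND/OR circuit. Layer 0 holds the literals of the input fluents, each gate reads one or two nodes of the preceding layer, and the last layer $\ell$ consists of the output fluents. The layout can depend on $\lambda$ alone: use a universal circuit, and supply each bit of $\chi$ in layer 1 as $X\wedge\overline X$ or $X\vee\overline X$, for an input fluent $X$.

Add a fluent for each node below layer $\ell$, and a clock fluent $C$. The laws are as follows.

- $C$ is caused unconditionally.
- Each node of layer 0 is caused by its literal, and also by $C$.
- Each gate is caused by the conjunction or disjunction of its inputs.
- "$\{U,\overline C\}$ `causes` $U'$", for all non-input fluents $U\ne C$ and $U'$.

Set $t=\ell+1$. Suppose all non-input fluents start false. By induction, layer $j$ is false through time $j$, holds its circuit values at time $j+1$, and is all true afterwards. At time $t$, the outputs are correct and all added fluents are true.

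If $C$ starts true, layer $j$ is all true by time $j+1$. If $C$ starts false and another non-input fluent starts true, the last group of laws makes all non-input fluents true at once. In both cases the state behaves as a blocked one.

The sensed map is therefore the required one, with the added fluents acting as further outputs that are true in every successor. □

## 7 Conclusions

Under (A1), the implications in (1) and Theorem 1 account for all relations among the four notions. For fast sensors, the notions differ exactly when DNF formulas are hard to learn. In particular, the weak-recognition lower bounds and the strong-generation algorithms of Michael [2011] then concern different boundaries.

Gaps between checking and producing have precedents. The trapdoor inverses that Kearns and Valiant [1994] show hard to learn are easy to check. Unique signatures give hardness of learning to sample [De *et al.*, 2015; Kalavasis *et al.*, 2026]. Theorem 3 uses neither trapdoors nor unique signatures. It places the gap within one step of a domain, and guarantees recognition under every distribution.

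Our recognizers resemble the trustable verifiers of Balcan *et al.* [2025], which must reject every faulty solution to most problems. That work studies mainly sample complexity, and notes gaps in which the generator cannot be evaluated efficiently. Our targets are all efficiently computable, so the gap lies in learning them. Balcan *et al.* [2026] use verifiers learned online to amplify weak generators, in the spirit of Theorem 1.

Boosting is known to have black-box limits under label noise [Diakonikolas *et al.*, 2021]. Theorem 4 concerns noiseless observations and excludes every polynomial-time learner. We know of no earlier separation of this kind between weak and strong recognition.

Our classes are purpose-built, and their hard distributions are far from uniform. For active learners with fast sensors, non-uniformity is unavoidable, by Theorem 6 of Michael [2011]. It remains open whether passive learning under the uniform distribution admits such separations with fast sensors, and whether injectivity can be removed from (A1).
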